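# The price of unbounded memory in non-monotone trust-region algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-monotone algorithms, trust regions, lower bounds, Gauss-Newton method.

## Abstract

Toint's non-monotone trust-region algorithms judge a step by the decrease accumulated since a reference iterate. They performed best in his experiments when this iterate could be arbitrarily old, that is with infinite memory or an adaptive reference. We show that these two variants can lose convergence rates which every finite memory retains.

With exact Newton steps, their worst-case complexity on strongly convex functions of condition number five is $\Theta(\epsilon^{-2})$, against $O(\log(1/\epsilon))$ for a fixed finite memory.

We then consider all coercive least-squares problems with purely exponential residuals. We use truncated Gauss-Newton steps, an acceptance threshold below $1/2$, and a radius that shrinks only after a rejection, to half the rejected step. Every finite memory then needs $O(\log\log(1/\epsilon))$ iterations. From every starting point close to but distinct from the solution, the two unbounded variants (the adaptive one with parameter $h\ge2$) need at least $c/\epsilon$ iterations for a sequence of tolerances tending to zero, and at most $O(\epsilon^{-4/3})$. Neither exponent can be improved.

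## 1 Introduction

We study how many iterations a non-monotone trust-region method spends on the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

where $f$ is smooth and has a nondegenerate minimizer $x_*$. Our measure is $N(\epsilon)$, the index of the first iterate with $\|\nabla f(x_k)\|\le\epsilon$. The lower bounds also hold over any convex feasible set large enough to contain the trial points.

Following the linesearch of Grippo *et al.* (1986) and the trust-region method of Deng *et al.* (1993), Toint (1994) proposed to compare the achieved and predicted decreases accumulated since a reference iterate. His Algorithm NMTR1 looks for this iterate at most $p$ successful steps back. His tests favoured very large $p$, possibly infinite. Since $p=\infty$ gives a permanent role to the starting point, he also designed Algorithm NMTR2, which moves the reference after $h$ accepted steps that fail to improve the best value. NMTR2 was the most efficient of his variants. It appears in Conn *et al.* (2000, Section 10.1), and its acceptance rule underlies the non-monotone option of the Ceres least-squares solver. Toint proved that all limit points of both algorithms are critical. We ask how far this can be strengthened to a rate.

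Known results suggest that non-monotonicity costs little. Dai (2002) and Zhang and Hager (2004) proved linear convergence of non-monotone linesearches on strongly convex functions, with a finite window and geometrically fading weights respectively. Liu *et al.* (2026) obtain superlinear rates with a finite window. The nonconvex $O(\epsilon^{-2})$ bound also survives (Cartis *et al.* (2015), Grapiglia and Sachs (2019)). The matching examples for Newton and trust-region methods (Cartis *et al.* (2010, 2017)) are not strongly convex, and monotone trust-region methods have much better bounds under convexity (Grapiglia *et al.* (2016), Sirotenko (2026)). We know of no earlier lower bound separating Toint's algorithms from the monotone one on strongly convex problems.

We prove two such separations. The first shows that, with unbounded memory, strong convexity does not improve the $O(\epsilon^{-2})$ bound. The second, our main result, concerns every instance of a standard problem class. For the Gauss-Newton implementation described in Section 4, a doubly logarithmic iteration count becomes polynomial, however close to the solution one starts. The mechanism is that a step which divides the error by a large factor $R$ earns enough credit to pay for about $R^2$ steps that make almost no progress.

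Section 2 recalls the algorithms. Section 3 treats exact Newton steps, and Section 4 states the main theorem. Section 5 examines its dependence on the radius update and the problem class, and Section 6 concludes. The longer proofs are in the appendix.

## 2 The algorithms

We write $g_k=\nabla f(x_k)$ and $f_*=f(x_*)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 The trust-region framework

Iteration $k$ uses the model $m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\frac12\langle s,B_ks\rangle$, with $1+\|B_k\|\le\omega$. It computes a step with $\|s_k\|\le\Delta_k$ and

$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k+s_k)\ge\kappa\|g_k\|\min\left[\|g_k\|/\omega,\ \Delta_k\right], \tag{2.1}$$

where $\kappa\in(0,1)$. We put $\mathrm{ared}_k=f(x_k)-f(x_k+s_k)$.

The step is accepted, and the iteration is successful, if the ratio $\rho_k$ defined below is at least $\eta_1$. Otherwise $x_{k+1}=x_k$. The radius satisfies

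$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k\ge\eta_2,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\end{cases} \tag{2.2}$$

with $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$.

### 2.2 The reference iterate

Let $y_0=x_0,y_1,\dots$ be the accepted iterates, and let $d_i$ be the predicted decrease of the step from $y_i$ to $y_{i+1}$. When $x_k=y_i$, a reference index $r\le i$ defines

$$\rho_{1,k}=\frac{f(y_r)-f(x_k+s_k)}{d_r+\dots+d_{i-1}+\mathrm{pred}_k},\qquad \rho_{2,k}=\frac{\mathrm{ared}_k}{\mathrm{pred}_k},\qquad \rho_k=\max[\rho_{1,k},\rho_{2,k}]. \tag{2.3}$$

We call $y_i$ a *record* if $f(y_i)<f(y_j)$ for all $j<i$. The algorithms differ only in the choice of $r$.

- **BTR**, the monotone method, takes $r=i$.
- **NMTR1($p$)** takes the last index maximizing $f(y_j)$ over $\max[0,i-p]\le j\le i$. Thus NMTR1(0) is BTR.
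- **NMTR1($\infty$)** takes $r=0$.
- **NMTR2($h$)** starts with $r=0$. Whenever a record is followed by $h$ consecutive non-records, the reference is reset to the highest of these $h+1$ iterates. Otherwise it is unchanged.

The term $\mathrm{pred}_k$ in the denominator of $\rho_{1,k}$ is absent from the displayed formulae of Toint (1994). We include it because Lemma 1 of that report requires it.

The next inequality is the basis of Toint's convergence theory.

**Lemma 1** *For every choice of references and every $i$, $\ \eta_1(d_0+\dots+d_{i-1})\le f(y_0)-f(y_i)$.*

**Proof.** Let $\Phi_i=f(y_i)+\eta_1\sum_{j<i}d_j$. Acceptance means that $\Phi_{i+1}\le\max[\Phi_r,\Phi_i]$. Hence $\Phi_i\le\Phi_0$ by induction. □

## 3 The worst case on strongly convex functions

In this section we assume that $\mu I\preceq\nabla^2f\preceq\omega I$, with $\mu>0$, on a convex set containing $x_*$, the iterates and the trial points. Then $\phi_k:=f(x_k)-f_*\asymp\|g_k\|^2$. Constants may depend on $\mu$, the constants of Section 2.1, $\Delta_0$ and an upper bound on $\|g_0\|$. We first derive upper bounds by standard arguments.

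**Lemma 2** *For every choice of references, $\Delta_k\ge c\sqrt{\phi_k}$ and $\mathrm{pred}_k\ge c\,\phi_k$ for all $k$.*

**Proof.** Let $c_1=\kappa(1-\eta_2)/\omega$. The model error is at most $\omega\Delta_k^2$. If $\Delta_k\le c_1\|g_k\|$, then (2.1) gives $\rho_{2,k}\ge\eta_2$, so that $\phi_{k+1}\le\phi_k$ and $\Delta_{k+1}\ge\Delta_k$. Otherwise

$$\|g_{k+1}\|\le(c_1^{-1}+\omega)\Delta_k\le(c_1^{-1}+\omega)\Delta_{k+1}/\gamma_1 .$$

The first claim follows by induction, and the second then follows from (2.1). □

**Theorem 3** *Let $\epsilon\le1/2$. For every choice of references, $N(\epsilon)\le C\epsilon^{-2}$. If $r\ge i-p$ always holds, then $N(\epsilon)\le C(p+1)\log(1/\epsilon)$.*

**Proof.** Fix $k<N(\epsilon)$, and let $S$ and $U$ count the successful and unsuccessful iterations before $k$. Since $c\epsilon\le\Delta_k\le\gamma_3^S\gamma_2^U\Delta_0$, we have $U=O(S+\log(1/\epsilon))$. Lemmas 1 and 2 give $S=O(\epsilon^{-2})$.

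By Lemma 2, acceptance also implies $f(y_{i+1})-f_*\le(1-\eta_1c)(f(y_j)-f_*)$ for $j=r$ or $j=i$. If $r\ge i-p$, the largest gap among the last $p+1$ accepted iterates therefore contracts by the factor $1-\eta_1c$ every $p+1$ accepted steps. This gives $S=O((p+1)\log(1/\epsilon))$. □

With unbounded memory, the first bound is attained. The proof uses the classical fact that Newton's method may approach a cycle on a convex function.

**Theorem 4** *Let $f(x)=\frac12x^2+4\epsilon\sqrt{\epsilon^2+x^2}$, so that $1\le f''\le5$. Let $x_0=1$ and $\Delta_0=2$. Suppose that $B_k=f''(x_k)$ and that the trust-region subproblems are solved exactly. For all sufficiently small $\epsilon$ and every radius update (2.2), NMTR1($\infty$) and NMTR2($h$), $h\ge1$, satisfy*

$$N(\epsilon)\ge\frac{1-\eta_2}{128}\,\epsilon^{-2}.$$

**Proof.** Let $\epsilon\le1/4$. Newton's method maps $\epsilon u$ to $-\epsilon\varphi(u)$, where

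$$\varphi(u)=\frac{4u^3}{(1+u^2)^{3/2}+4}.$$

This odd function is strictly increasing and less than 4, and $\varphi(2)>2$. Its largest fixed point $u_*$ therefore lies in $(2,4)$, and $u_*<\varphi(u)<u$ for $u>u_*$.

Hence the Newton iterates have strictly decreasing moduli, with $2\epsilon<|x_k|<4\epsilon$ for $k\ge1$. Each is a record, so $r$ remains 0, and each has $|f'(x_k)|>\epsilon$. All steps have length at most 2.

Moreover $\mathrm{pred}_k\le\frac12f'(x_k)^2$, which is at most $\frac12(1+4\epsilon)^2$ for $k=0$ and $32\epsilon^2$ afterwards. Thus

$$\rho_{1,k}\ge\frac{1-16\epsilon^2}{(1+4\epsilon)^2+64k\epsilon^2}.$$

For small $\epsilon$, this is at least $\eta_2$ whenever $64k\epsilon^2\le(1-\eta_2)/2$. By induction, all these iterations take the Newton step, accept it and do not reduce the radius. □

The function in Theorem 4 depends on $\epsilon$. We next show that slow convergence can persist for ever on a fixed analytic function.

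## 4 Least-squares problems with exponential residuals

Consider

$$f(x)=\tfrac12\sum_{l=1}^m R_l(x)^2,\qquad R_l(x)=\exp(\langle a_l,x\rangle+b_l), \tag{4.1}$$

and assume that $f$ is coercive, that is, the origin is interior to the convex hull of the $a_l$. These are the coercive unconstrained geometric programs in logarithmic variables. Balancing an irreducible matrix in the Frobenius norm, with one scaling fixed, is an example.

The Hessian $H(x)=2\sum_lR_l(x)^2a_la_l^T$ is positive definite, and the Gauss-Newton matrix is $B_k=\frac12H(x_k)$. The Gauss-Newton step is therefore exactly twice the Newton step $\nu(x)=-H(x)^{-1}\nabla f(x)$, whatever the data. We truncate it at the trust-region boundary:

$$s_k=\tau_k\,\nu(x_k),\qquad\tau_k=\min\left[2,\ \Delta_k/\|\nu(x_k)\|\right]. \tag{4.2}$$

Truncated conjugate gradients preconditioned by $B_k$ return this step, and it solves the subproblem exactly when $n=1$. We call it *full* if $\tau_k=2$.

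At successful iterations we use (2.2) with $\Delta_{k+1}\ge\Delta_k$. After a rejection we require

$$\Delta_{k+1}=\theta_k\|s_k\|,\qquad\theta_k\in[\tfrac1{10},\tfrac34],\qquad|\theta_k-\tfrac12|\le C_\theta\|s_k\|, \tag{4.3}$$

for some constant $C_\theta$. Three comments are in order.

1. Rule (4.3) covers halving, $\theta_k=1/2$. It also covers quadratic interpolation along $s_k$ with the customary safeguard $\theta_k\in[\frac1{10},\frac12]$ (see Moré (1978)), because the interpolant is minimized at $(1+O(\|s_k\|))/\tau_k$.

2. It is an instance of (2.2) with $\gamma_1=1/20$ and $\gamma_2=3/4$, except that repeated trials of the same point are not counted. One halves the radius as long as it stays at least $\|s_k\|$, and then reduces it once more.

3. By Lemma 1 the iterates stay in a compact level set, so all trial points lie in a ball, on which $\mu I\preceq H\preceq\omega I$. Also $\mathrm{pred}_k=(\tau_k-\tau_k^2/4)\langle\nu,H\nu\rangle\ge\frac\mu2\|\nu\|\,\|s_k\|$, which gives (2.1). Lemmas 1 and 2 then imply that $x_k\to x_*$.

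**Theorem 5** *Consider any coercive problem (4.1), with steps (4.2), the radius update just described and $\eta_1<1/2$. In (a)–(c), $x_0$ and $\Delta_0$ are arbitrary, no iterate is assumed to equal $x_*$ exactly, and constants may depend on the run.*

*(a) BTR and NMTR1($p$), for every finite $p$, satisfy*

$$N(\epsilon)\le(\lceil1/\eta_1\rceil+3)\log_2\log(1/\epsilon)+O(1).$$

*(b) NMTR1($\infty$) satisfies $\limsup_{\epsilon\to0}\epsilon N(\epsilon)>0$. If $\theta_k\equiv1/2$, then also*

$$c\,\epsilon^{-1/3}\le N(\epsilon)\le C\epsilon^{-4/3}\quad\text{for all small }\epsilon.$$

*(c) For NMTR2($h$) with $h\ge2$, either the conclusions of (b) hold, or $\rho_{1,k}<\eta_1$ for all large $k$. In the latter case the algorithm ultimately reduces to BTR.*

*(d) Given $\Delta_0$, let $x_0\ne x_*$ be sufficiently close to $x_*$. Then NMTR2($h$), $h\ge2$, never resets its reference and so coincides with NMTR1($\infty$). If $\theta_k\equiv1/2$, no iterate equals $x_*$, and (b) holds for both algorithms.*

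The leading constant in (a) does not depend on $p$. The asymptotic behaviour thus changes abruptly at $p=\infty$. The exponents 1 and $4/3$ in (b) are both exact.

**Corollary 6** *In the setting of Theorem 5, let $n=1$ and start NMTR1($\infty$) or NMTR2($h$), $h\ge2$, as in (d).*

*(i) If $\theta_k\equiv1/2$, then $0<\limsup_{\epsilon\to0}\epsilon^aN(\epsilon)<\infty$, where $a=1$ if $f'''(x_*)\ne0$ and $a=4/3$ otherwise.*

*(ii) Let $C_\theta$ be large enough, depending on $f$. For every function $\chi(\epsilon)=o(\epsilon^{-2})$, some choice of the $\theta_k$ in (4.3) gives $N(\epsilon)\ge\chi(\epsilon)$ along a sequence $\epsilon\to0$.*

## 5 Other radius updates and nearby problems

One might hope to recover fast convergence by choosing the contraction factors differently. Our next result, proved in the appendix, limits what this can achieve.

**Proposition 7** *Apply NMTR1($\infty$) to a coercive problem (4.1) with steps (4.2) and $\eta_1<1/2$. Use any update (2.2) that does not reduce the radius at successful iterations. Unless some iterate equals $x_*$, the convergence is not R-superlinear.*

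From a remote starting point, a very long slow phase can occur for every update (2.2).

**Proposition 8** *Take the residuals $e^x$ and $e^{-x}$, so that $f(x)=\cosh2x$, and use steps (4.2). Let $\Delta_0\ge1$, $\eta_2\le3/4$ and $x_0=q+\frac12$, where $q$ is a sufficiently large integer. There is an absolute constant $c>0$ such that, for every update (2.2), NMTR1($\infty$) and NMTR2($h$), $h\ge1$, satisfy*

$$|g_k|\ge c/\sqrt{k+1}\qquad\text{for all }k\le\exp(c\cosh2x_0).$$

**Proof.** The full step has length less than 1 and maps $x$ to $G(x)=x-\tanh2x$. Since $|G(x)|<|x|$, every point of the orbit of $x_0$ under $G$ is a record.

From $0<1-\tanh2x<2e^{-4x}$ we get $0\le x_k-(x_0-k)\le0.01$ for $k\le q$. For $0<|x|\le0.51$, the function $G(x)^{-2}-x^{-2}$ is positive and continuous, with limit $16/3$ at zero. Hence $x_{q+l}^2\asymp1/(l+1)$, which gives the gradient bound along the orbit.

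It remains to show that the algorithms follow this orbit. We have $\mathrm{pred}_k=\sinh^22x_k/\cosh2x_k$. This is less than $f(x_k)$, and is $O(x_k^2)$ for $k\ge q$. Since $e^{0.02}/(1-e^{-2})<1.2$,

$$\sum_{j\le k}\mathrm{pred}_j\le1.2f(x_0)+C\log(k+2).$$

For large $q$ we have $f(x_1)\le0.15f(x_0)$ and $f(x_2)\le0.03f(x_0)$. Thus $\rho_{1,0}\ge0.85$, and $\rho_{1,k}\ge0.97/1.25>3/4$ for $k\ge1$ as long as $C\log(k+2)\le0.05f(x_0)$. These steps are all accepted without reducing the radius. □

If the ratio between the true and model Hessians is slightly below two, full steps converge linearly (see Dennis and Schnabel (1983, Chapter 10)). Unbounded memory then still costs an arbitrarily large factor, under a condition that is stable under perturbation. From now on we write $H_*=\nabla^2f(x_*)$ and $|z|_*=\langle z,H_*z\rangle^{1/2}$.

**Proposition 9** *Let $f\in C^2$ have a nondegenerate minimizer $x_*$, and let $B_k=B(x_k)$ with $B$ continuous and positive definite. Use the model minimizer truncated at the boundary, the update of Section 4 with $\theta_k\equiv1/2$, and $\eta_1<1/2$. Suppose that the eigenvalues of $B(x_*)^{-1}H_*$ lie in $(2-2\delta,2-\delta)$, where $\delta$ is small in terms of $\eta_1$ and the condition number of $H_*$.*

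*Then, for $x_0\ne x_*$ near $x_*$, BTR multiplies $|x_k-x_*|_*$ by at most $\delta$ every two iterations. NMTR1($\infty$) and NMTR2($h$) multiply it by at least $1-2\delta$ at every iteration $k\ge2$.*

**Proof.** Let $z=x-x_*$ be small. The matrix $B(x_*)^{-1}H_*$ is self-adjoint for the inner product defined by $H_*$. A full step therefore multiplies $|z|_*$ by a factor in $(1-2\delta,1-\delta)$, with $\mathrm{pred}\le|z|_*^2$ and $0<\rho_2=O(\delta)$. A half step multiplies it by a factor in $(\delta/2,\delta)$, with

$$\mathrm{ared}-\eta_1\mathrm{pred}=\left(\tfrac12-\tfrac34\eta_1+O(\delta)\right)|z|_*^2\ge|z|_*^2/9 .$$

After a half step, the following full steps fit in the radius because $\delta$ is small. So BTR alternates rejected full steps and accepted half steps.

The other two algorithms begin with the same two iterations. The predicted decreases of all subsequent full steps sum to at most $\delta|x_0-x_*|_*^2$, and each of these steps produces a record. Hence $r=0$ and $\rho_{1,k}\ge\eta_1$ for all $k\ge2$. □

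The residuals $e^{x}-t$ and $e^{-x}-t$ with small $t>0$ are an example, since $B(0)^{-1}H_*=2-t$ for the Gauss-Newton model.

## 6 Conclusions

Toint's convergence theorem for NMTR1($\infty$) and NMTR2 cannot be supplemented by the rates known for monotone methods.

1. Under his assumptions, the order $\epsilon^{-2}$ is sharp even for exact Newton steps on well-conditioned strongly convex functions of one variable.

2. His concern that infinite memory overweights the starting point is confirmed by Theorem 4 and Proposition 8. Theorem 5 shows that a good starting point does not remove the difficulty, because every good step creates new credit.

3. The reset in NMTR2 does not remove it either, since arbitrarily small improvements count as records. Any bound on the age of the reference restores linear convergence on strongly convex functions, by Theorem 3.

These results assume exact arithmetic, and rounding may trigger resets once the improvements become very small. They concern the steps and updates stated above rather than any software package, and they do not contradict the average gains that Toint observed. We do not know whether the sublinear rate of Theorem 5 persists for $n>1$ when the Euclidean subproblem is solved exactly.

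## Appendix: Convergence rates for exponential residuals

We prove Theorem 5, Corollary 6 and Proposition 7. Write $z=x-x_*$ and $F_\tau(x)=x+\tau\nu(x)$. We start with the local behaviour of these maps.

**Lemma 10** *For $x\ne x_*$ near $x_*$, the following hold uniformly in $\tau\in(0,2]$.*

*(i) $\nu(x)=-z+O(|z|_*^2)$, and the step $\tau\nu(x)$ has*

$$\mathrm{pred}=(\tau-\tfrac14\tau^2)|z|_*^2+O(\tau|z|_*^3),\qquad\mathrm{ared}=(\tau-\tfrac12\tau^2)|z|_*^2+O(\tau|z|_*^3).$$

*In particular $\rho_2=(4-2\tau)/(4-\tau)+O(|z|_*)$.*

*(ii) $F_2(F_2(x))=x+O(|z|_*^3)$ and $f(F_2(F_2(x)))<f(x)$.*

*(iii) $c|z|_*^3\le|F_1(x)-x_*|_*\le C|z|_*^2$.*

**Proof.** The statements are affinely invariant, so we may take $x_*=0$ and $H_*=I$. Part (i) follows from Taylor's theorem.

Let $T$ and $Q$ be the third and fourth derivatives of $f$ at 0. The form (4.1) gives

$$Q[z,z,z,z]=8\sum_lR_l(0)^2\langle a_l,z\rangle^4\ge c\|z\|^4. \tag{A.1}$$

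Expanding $F_1(z)=H(z)^{-1}(H(z)z-\nabla f(z))$, we obtain

$$F_1(z)=\tfrac12T[z,z]+\tfrac13Q[z,z,z]-\tfrac12T[z,T[z,z]]+O(\|z\|^4). \tag{A.2}$$

Hence $F_2(z)=2F_1(z)-z=-z+T[z,z]+P(z)+O(\|z\|^4)$, where $P(z)=\frac23Q[z,z,z]-T[z,T[z,z]]$. As in the usual analysis of a flip bifurcation (Kuznetsov (2004)), we pass to the second iterate:

$$F_2(F_2(z))=z-2P(z)-2T[z,T[z,z]]+O(\|z\|^4)=z-\tfrac43Q[z,z,z]+O(\|z\|^4).$$

The third derivative has cancelled. Over these two steps $f$ changes by $-\frac43Q[z,z,z,z]+O(\|z\|^5)$, which is negative by (A.1). This proves (ii).

The upper bound in (iii) follows from (A.2). For the lower bound, let

$$\psi(z)=\langle z,\nabla f(z)\rangle-2(f(z)-f_*)=\tfrac16T[z,z,z]+\tfrac1{12}Q[z,z,z,z]+O(\|z\|^5).$$

Then $\nabla\psi(z)=H(z)F_1(z)$, and (A.1) gives

$$\langle z,\nabla\psi(z)\rangle-3\psi(z)\asymp\|z\|^4. \tag{A.3}$$

If the lower bound fails, the origin lies in the closure of the semianalytic set $\{(z,t):\|\nabla\psi(z)\|^2<t^2\|z\|^6\}$. The curve selection lemma (Łojasiewicz (1965)) states that any point in the closure of a semianalytic set is the initial point of a real analytic arc otherwise contained in the set.

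Let $(z(\sigma),t(\sigma))$ be such an arc, with $\|z(\sigma)\|\asymp\sigma^b$ for an integer $b\ge1$. Then $\|\nabla\psi(z(\sigma))\|=O(\sigma^{3b+1})$, and integration along the arc gives $\psi(z(\sigma))=O(\sigma^{4b+1})$. The left side of (A.3) is thus $O(\sigma^{4b+1})$, a contradiction. □

Put $e_i=|y_i-x_*|_*$ and

$$\zeta_i=\sup_{j\ge i}e_j+\sum_{j\ge i}d_j.$$

By Lemma 1 and the convergence of the iterates, $\zeta_i\to0$. Lemma 1 also shows that $\zeta_0\to0$ as $x_0\to x_*$, uniformly over the runs. We call $y_i$ *late* if $\zeta_i$ is below a threshold depending only on $f$ and the algorithmic constants. Below, $o(1)$ denotes a quantity that tends to zero with $\zeta_i$.

We now show that a string of full steps makes almost no progress, however long it is.

**Lemma 11** *If $y_i$ is late and all steps from $y_i$ to $y_l$ are full, then, uniformly in $l$,*

$$y_l-x_*=(-1)^{l-i}(y_i-x_*)+o(1)\,e_i.$$

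**Proof.** By Lemma 10(ii), $f(y_j)\le\max[f(y_i),f(y_{i+1})]$ for $i\le j\le l$, so $e_j\le2e_i$. For $j\le l-2$ it follows that $|y_{j+2}-y_j|_*\le Ce_j^3\le Ce_id_j$. Summing over $j=i,i+2,\dots$ bounds the total displacement by $Ce_i\zeta_i$. If one step remains, it reverses the sign of the error up to $O(e_i^2)$. □

The next lemma describes the final pattern of the iterations, whatever the references.

**Lemma 12** *Under the assumptions of Theorem 5, a run that never reaches $x_*$ ultimately consists of cycles. Cycle $j$ comprises*

- *a rejected full step at a point $u_j$;*
- *an accepted step with $\tau=1+O(|u_j-x_*|_*)$ to a point $v_j$, which we call a Newton step;*
- *a finite number $L_j\ge0$ of accepted full steps, ending at $u_{j+1}$.*

*With $E_j=|u_j-x_*|_*$, we have*

$$E_{j+1}=(1+o(1))\,|v_j-x_*|_*\le CE_j^2. \tag{A.4}$$

*Moreover $f(y_{i+2})<f(y_i)$ throughout these cycles.*

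**Proof.** There are infinitely many rejections. Otherwise the radius would be bounded away from zero, all steps would ultimately be full, and Lemma 11 would contradict convergence.

The function $(4-2\tau)/(4-\tau)$ is decreasing and equals $1/2>\eta_1$ at $\tau=4/3$. So there is a $\delta\in(0,1/12)$ such that every late rejected step has $\tau\ge4/3+4\delta$. By (4.3), the next trial step has $\tau'=\theta_k\tau\in[2/3+\delta,\,1+o(1)]$. Its ratio $\rho_2$ is at least $2/3-o(1)$, so it is accepted.

Let $z$ be the error before this step. The new error is $(1-\tau')z+O(\|z\|^2)$, of norm at most $\|z\|/3$. Until the next rejection, the radius is at least $(2/3+\delta/2)\|z\|$. By Lemma 11 and induction, the subsequent full steps have length at most $(2/3+o(1))\|z\|$. Hence all trial steps up to and including the next rejected one are full.

After a rejected full step, $\tau'=2\theta_k=1+O(\|z\|)$ and the new error is $O(\|z\|^2)$. With Lemma 11, this gives the cycles and (A.4).

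Finally, if two consecutive accepted steps are both full, Lemma 10(ii) applies. If one is a Newton step, then $e_{i+2}=O(e_i^2)$. In both cases $f(y_{i+2})<f(y_i)$. □

**Proof of Theorem 5(a).** Late full steps have $\rho_2=o(1)$, so none is accepted when $p=0$. For $p\ge1$, put $M=\lceil1/\eta_1\rceil+1$ and $w=\min[M,p]$. Number the accepted steps by their initial points, and let step $i$ be full, with $i$ large. We claim that one of the steps $i-p,\dots,i-p+w-1$ is a Newton step.

Suppose not. Since $f(y_{j+2})<f(y_j)$, the reference is $i-p$ or $i-p+1$.

If $w=p$, steps $r,\dots,i$ are all full. Then $\rho_1$ is a weighted mean of their ratios $\rho_2$, and is $o(1)$.

If $w=M<p$, the numerator of $\rho_1$ is at most $f(y_r)-f_*=(\frac12+o(1))e_r^2$. Its denominator contains the predicted decreases of $M-1$ consecutive full steps starting at $y_r$, each equal to $(1+o(1))e_r^2$. Thus $\rho_1\le\eta_1/2+o(1)$.

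In both cases step $i$ would be rejected, which proves the claim.

Each Newton step accounts in this way for at most $M$ later full steps. The first $J$ cycles therefore take at most $(M+2)J+O(1)$ iterations. By (A.4), $J=\log_2\log(1/\epsilon)+O(1)$ cycles suffice. □

**Proof of Theorem 5(b) and (c).** We first show that NMTR2 resets only finitely often. There are infinitely many records, since $f(y_i)>f_*$ and $f(y_i)\to f_*$. Once the cycles have begun, the inequality $f(y_{i+2})<f(y_i)$ shows that a record $y_i$ is followed by another at $y_{i+1}$ or $y_{i+2}$. As $h\ge2$, no further reset occurs.

With $r$ now fixed, define the *credit*

$$K(y_i)=f(y_r)-f(y_i)-\eta_1(d_r+\dots+d_{i-1}).$$

An accepted step changes $K$ by $\mathrm{ared}-\eta_1\mathrm{pred}$. The inequality $\rho_1\ge\eta_1$ says that the new credit is nonnegative, and $\rho_2\ge\eta_1$ says that the change is nonnegative. A nonnegative credit therefore remains nonnegative.

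For NMTR1($\infty$), $K\ge0$ from the start. For NMTR2, either $\rho_{1,k}<\eta_1$ at all iterations after the last reset, which is the second alternative in (c), or $K\ge0$ from some point on. It remains to derive the conclusions of (b) when $K\ge0$.

Let $\beta=\frac12-\frac34\eta_1>\frac18$. The rejection at $u_j$ and Lemma 10(i) give

$$0\le K(u_j)\le(\eta_1+o(1))E_j^2.$$

The Newton step adds $(\beta+o(1))E_j^2$ to the credit. By Lemmas 10(i) and 11, each of the $L_j$ full steps removes $(\eta_1+o(1))E_{j+1}^2$. What remains is $K(u_{j+1})$, which is nonnegative and $O(E_{j+1}^2)=o(1)E_j^2$. Therefore

$$\frac{\beta-o(1)}{\eta_1}\ \le\ L_j\,\frac{E_{j+1}^2}{E_j^2}\ \le\ \frac{\beta+\eta_1+o(1)}{\eta_1}. \tag{A.5}$$

Choose $c_0>0$ such that $\|\nabla f(x)\|>2c_0|x-x_*|_*$ for all $x\ne x_*$ in the level set of $x_0$, and put $\epsilon_j=c_0|v_j-x_*|_*$. For large $j$, all iterates up to $u_{j+1}$ have error at least $\frac12|v_j-x_*|_*$, and so have gradient norm above $\epsilon_j$. Hence (A.4) and (A.5) give

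$$N(\epsilon_j)\ge L_j\ge cE_j^2/\epsilon_j^2\ge c/\epsilon_j, \tag{A.6}$$

which is the first assertion of (b).

Now let $\theta_k\equiv1/2$. Then $v_j=F_1(u_j)$, and Lemma 10(iii) gives $E_{j+1}\ge cE_j^3$. For $\epsilon\in(\epsilon_j,\epsilon_{j-1}]$ we thus have $\epsilon_{j-1}\le C\epsilon^{1/3}$, and so $N(\epsilon)\ge N(\epsilon_{j-1})\ge c\epsilon^{-1/3}$.

For the upper bound, (A.5) gives $L_l\le CE_{l+1}^{-4/3}$. Let $j$ be the first index with $\|\nabla f(v_j)\|\le\epsilon$. Then $E_j\asymp\|\nabla f(v_{j-1})\|>\epsilon$. Since the $E_l$ decrease at least geometrically,

$$N(\epsilon)\le O(1)+\sum_{l<j}(L_l+2)\le CE_j^{-4/3}\le C\epsilon^{-4/3}. \tag{A.7}$$

□

**Proof of Theorem 5(d).** If $x_0$ is close enough to $x_*$, then $y_0$ is late and the first trial step is full. It is rejected because $\rho_{1,0}=\rho_{2,0}=o(1)$. The cycles thus begin at $u_0=x_0$ and continue unless $x_*$ is reached. Since $y_0$ is a record, the argument above excludes every reset. If $\theta_k\equiv1/2$, Lemma 10(iii) shows that a Newton step cannot reach $x_*$, and Lemma 11 shows the same for full steps. □

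**Proof of Corollary 6.** Let $\theta_k\equiv1/2$. By (A.1) and (A.2), $E_{j+1}\asymp E_j^2$ if $f'''(x_*)\ne0$, and $E_{j+1}\asymp E_j^3$ otherwise. Then (A.5) gives $L_j\asymp E_{j+1}^{-a}$, and (i) follows as in (A.6) and (A.7).

For (ii), the factor $\theta^*=\|u_j-x_*\|/(2\|\nu(u_j)\|)=\frac12+O(E_j)$ would give $v_j=x_*$. If $C_\theta$ is large enough, all factors near $\theta^*$ satisfy (4.3). Once $E_j$ is known, we may therefore make $\epsilon_j$ positive and so small that $cE_j^2/\epsilon_j^2\ge\chi(\epsilon_j)$. The constant in (A.6) does not depend on this choice, and the result follows. □

**Proof of Proposition 7.** Lemmas 10 and 11 do not use (4.3), and $K\ge0$ by Lemma 1. Consider a late accepted step with $q:=e_{i+1}/e_i\le q_0$, where $q_0$ is a small constant depending on $f$ and $\eta_1$.

This step has $|1-\tau|\le q_0+o(1)$. After it, the radius is therefore at least $\|y_i-x_*\|/2$ and the credit is at least $e_i^2/8$. By Lemma 11, the subsequent full steps fit in this radius, and each removes at most $e_{i+1}^2$ from the credit. The next $\lfloor1/(8q^2)\rfloor$ iterations thus accept full steps. Together with the initial step, they form a block over which the error is multiplied by at least $q/2$.

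Regard every other late accepted step as a block of length one. It multiplies the error by more than $q_0$. Over each block, $\log(1/e_i)$ then increases by at most a constant times the length of the block. Hence $e_i\ge\exp(-Ci)$ at the ends of the blocks, and $\limsup_k\|x_k-x_*\|^{1/k}>0$. □
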